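# ENTROPY OF SCALE MIXTURES OF AN m-MONOTONE KERNEL: A SHARP LOGARITHMIC GAP VIA ADDITIVE ENERGY

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: 46B50 (60G15, 41A46, 11B30)

Keywords: metric entropy, m-monotone function, scale mixture, small ball probability, additive energy

**Abstract**

For a kernel on $(0,1]$ whose density is $m$-monotone on $(0,\infty)$, we compare the $L^2$ entropy of the distribution functions of all its scale mixtures with that of the mixtures with bounded mixing density. The respective orders can be $\varepsilon^{-q}|\log\varepsilon|^\theta$ and $\varepsilon^{-q}$, with $q>0$, exactly when $q<1/(m+1)$ and $0\le\theta\le q/2$, or $q=1/(m+1)$ and $\theta=0$. The largest gap already occurs for kernels generated by a biased coin. It follows from a general lower bound in terms of the additive energy of the large spectrum of the kernel.

## 1 Introduction

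A positive measurement is often modelled as a product $TZ$ of an unknown random scale $T$ and an independent noise $Z$ of known law, called the kernel. Rates of estimation in such a model are governed by its metric entropy. It is therefore natural to ask how much smaller the model becomes if $T$ is known to have a bounded density.

We write $N(\varepsilon,A,\|\cdot\|)$ for the least number of closed balls of radius $\varepsilon$ that cover $A$, and omit the norm when it is that of $L^2[0,1]$. The notation $x\lesssim y$ means $x=O(y)$ as $\varepsilon$ or $\delta$ tends to $0$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

Let $Z$ take values in $(0,1]$. Denote by $\mathcal M(Z)$ the class of distribution functions of $TZ$, where $T\in(0,1]$ is independent of $Z$. Denote by $\mathcal B(Z)$ the subclass in which $T$ has a density bounded by $2$.

Let $\mathbb P(Z_m>x)=(1-x)^m$ for $0\le x<1$, so that $Z_0=1$. We call $Z$ *$m$-monotone* if it has the law of $Z_mZ'$ for an independent $Z'\in(0,1]$. By Williamson (1956), for $m\ge1$ this says that the density of $Z$ is $m$-monotone on $(0,\infty)$. For $m=0$ it is no restriction.

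Up to polynomials, $\mathcal M(Z_m)$ is the class of distribution functions with an $m$-monotone density $f$ on $[0,1]$. Gao (2008) proved that its entropy has order $\varepsilon^{-1/(m+1)}$, and remarked that bounding the derivatives of an $m$-monotone function does not reduce the order of the entropy. The mixing density here is $t^m|f^{(m)}(t)|/m!$, so the corresponding statement for mixtures is that $\mathcal B(Z_m)$ and $\mathcal M(Z_m)$ have entropies of the same order. Our main result shows how far this extends to other kernels.

**Theorem 1.1.** Let $m\ge0$ be an integer, $q>0$ and $\theta\in\mathbb R$. There is an $m$-monotone $Z$ with
$$\log N(\varepsilon,\mathcal B(Z))\asymp\varepsilon^{-q},\qquad \log N(\varepsilon,\mathcal M(Z))\asymp\varepsilon^{-q}|\log\varepsilon|^{\theta}\tag{1}$$
if and only if either $q<1/(m+1)$ and $0\le\theta\le q/2$, or $q=1/(m+1)$ and $\theta=0$.

The extreme case occurs for classical self-similar laws, and it has a probabilistic form. For a Brownian motion $W$, let
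$$X(t)=\int W(tz)\,\mathbb P(Z\in dz),\qquad \varphi_p(\varepsilon)=-\log\mathbb P\big(\|X\|_{L^p[0,1]}\le\varepsilon\big).$$
When $Z=Z_m$, $X(t)$ is $m!\,t^{-m}$ times the $m$-times integrated Brownian motion.

**Theorem 1.2.** Let $m\ge0$ and $b\ge2$ be integers. Let $D,D_1,D_2,\dots$ be i.i.d. non-negative integer random variables, independent of $Z_m$, with finite mean and $\mathbb P(D=0)\mathbb P(D=1)>0$. Assume that $\Phi(x)=\mathbb Ee^{-2\pi\mathrm ixD}$ has no real zero. Put
$$Z=Z_m\exp\Big(-\sum_{i\ge1}b^{-i}D_i\Big),\qquad \Pi(s)=\lim_{d\to\infty}\frac1d\log_b\sum_{0\le j<b^d}\ \prod_{i=1}^d|\Phi(j/b^i)|^s .$$
Then $\Pi(q)=(m+1)q$ has a unique positive solution. It satisfies $q<1/(m+1)$, and (1) holds with $\theta=q/2$. Moreover, with $\beta=2q/(2-q)$,
$$\varphi_p(\varepsilon)\asymp\varepsilon^{-\beta}\quad(1\le p<\infty),\qquad \varphi_\infty(\varepsilon)\asymp\varepsilon^{-\beta}|\log\varepsilon|^{\beta/2}.$$

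For example, $D$ can be a Poisson variable, or the outcome of any non-degenerate biased coin.

Both theorems rest on a lower bound that holds for every kernel. For integers $j\ge0$, define
$$a(\xi)=\left|\frac{\mathbb EZ^{1/2+2\pi\mathrm i\xi}}{1/2+2\pi\mathrm i\xi}\right|,\qquad \alpha_j=\Big(\int_j^{j+1}a(\xi)^2d\xi\Big)^{1/2},\qquad \Lambda(\delta)=\{j:\alpha_j>\delta\}.$$
The *additive energy* $\mathcal E(\Lambda)$ of a finite set of integers is the number of solutions of $j_1+j_2=j_3+j_4$ in $\Lambda$. It lies between $|\Lambda|^2$ and $|\Lambda|^3$.

**Theorem 1.3.** There are absolute constants $c,L_0>0$ such that, for every $Z\in(0,1]$, every $\delta>0$ and every non-empty $\Lambda\subset\Lambda(\delta)$ with $L:=\log(|\Lambda|^3/\mathcal E(\Lambda))\ge L_0$,
$$\log N\big(c\delta\sqrt L,\mathcal M(Z)\big)\ge c|\Lambda| .$$

For the kernels closest to Gao's, the $L^2$ and supremum norms give small ball rates of the same order. See Chen and Li (2003) for integrated Brownian motion, Lifshits and Simon (2005) for fractional integration, and Gao, Li and Wellner (2010) and Aurzada et al. (2013) for exponential kernels.

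A logarithmic gap is known for the Brownian sheet. It was established by Talagrand (1994) for two parameters, and Blei, Gao and Li (2007) transferred it to bivariate distribution functions. Bilyk, Neumayer and Ullrich (2026) treat more parameters, also through entropy in the supremum norm. In one variable, Kashin and Temlyakov (1998) used a Sidon-type inequality to separate the $L^\infty$ and $L^p$ entropies of classes of logarithmic smoothness. We are not aware of an earlier bound by additive energy, or of an earlier gap for $m$-monotone kernels.

The passage from mixtures to small balls follows Gao (2008). The upper bounds use the familiar approximation method of Li and Linde (1999) and Dunker et al. (1999). The proof of Theorem 1.3 borrows the idea of recovering a random sparse signal by thresholding, as in Schnass and Vandergheynst (2007).

## 2 A Spectral Representation

Let $f_t(x)=\mathbb P(tZ>x)$ for $t,x\in[0,1]$. The distribution function of $TZ$ is $1-\mathbb Ef_T$, and $X(t)=\int_0^1f_t\,dW$. Since $\|f_t-f_{t'}\|_2^2\le|t-t'|$, the set $\{f_t\}$ is compact. The unit ball of the reproducing kernel Hilbert space of $X$ is
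$$\mathcal K=\{t\mapsto\langle f_t,g\rangle:\|g\|_2\le1\}\subset C[0,1].$$
Put $H_p(\varepsilon)=\log N(\varepsilon,\mathcal K,\|\cdot\|_p)$ and $\widetilde{\mathcal B}=\{\int_0^1f_t\,y(t)\,dt:|y|\le1\}$.

**Lemma 2.1.** With absolute constants $c,C>0$,
$$cH_\infty(C\varepsilon)\le\log N(\varepsilon,\mathcal M(Z))\le CH_\infty(c\varepsilon),$$
$$cH_1(C\varepsilon)\le\log N(\varepsilon,\widetilde{\mathcal B})\le CH_1(c\varepsilon),$$
$$N(\varepsilon,\mathcal B(Z))\le N(\varepsilon,\widetilde{\mathcal B})\le(1+2/\varepsilon)\,N(\varepsilon/4,\mathcal B(Z)).$$

*Proof.* Let $A$ be a compact symmetric convex subset of a Hilbert space with unit ball $B$, and let $\|g\|_{A^\circ}=\sup_{f\in A}\langle f,g\rangle$. The duality theorem of Artstein, Milman and Szarek (2004) gives
$$c\log N(C\varepsilon,B,\|\cdot\|_{A^\circ})\le\log N(\varepsilon,A)\le C\log N(c\varepsilon,B,\|\cdot\|_{A^\circ}).$$
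Taking $A=\widetilde{\mathcal B}$ proves the second line.

The closure of $1-\mathcal M(Z)$ is the closed convex hull $\mathcal C$ of $\{f_t\}$, which contains $f_0=0$. Take $A=\operatorname{conv}(\mathcal C\cup-\mathcal C)$. Then $\mathcal C\subset A\subset\mathcal C-\mathcal C$, and the first line follows.

Finally, let $\bar f=\int_0^1 f_t\,dt$, and let $\mathcal B_0$ be the part of $\widetilde{\mathcal B}$ given by the functions $y$ of mean zero. Then $1-\mathcal B(Z)=\bar f+\mathcal B_0$ and $\widetilde{\mathcal B}\subset2\mathcal B_0+[-1,1]\bar f$. This gives the third line. $\square$

From now on $0<q\le1$, $1/\beta=1/q-1/2$, and
$$\psi_\gamma(\varepsilon)=\varepsilon^{-1}\log^\gamma(e+1/\varepsilon),\qquad\gamma\in\mathbb R.$$

**Lemma 2.2.** Let $1\le p\le\infty$. If $\varphi_p\lesssim\psi_\gamma^\beta$, then $H_p\lesssim\psi_\gamma^q$. If $H_p\gtrsim\psi_\gamma^q$, then $\varphi_p\gtrsim\psi_\gamma^\beta$.

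*Proof.* Kuelbs and Li (1993) proved that $H_p(2\varepsilon/\lambda)\le\varphi_p(\varepsilon)+\lambda^2/2$ for all $\lambda,\varepsilon>0$. Take $\lambda=u\psi_\gamma(\varepsilon)^{\beta/2}$ with $u>0$ fixed. As $\varepsilon\to0$,
$$\psi_\gamma(2\varepsilon/\lambda)^q\sim c_0u^q\psi_\gamma(\varepsilon)^\beta,$$
where $c_0>0$ does not depend on $u$. The first assertion follows with $u=1$. The second follows with $u$ small, because $q<2$. $\square$

Next we turn dilations into translations. The map $Sf(u)=e^{-u/2}f(e^{-u})1_{u\ge0}$ is an isometry of $L^2[0,1]$ into $L^2(\mathbb R)$, and
$$Sf_{e^{-s}}=e^{-s/2}k(\cdot-s)\quad(s\ge0),\qquad k(u)=e^{-u/2}\,\mathbb P(Z>e^{-u}).\tag{2}$$
Write $\mathbf e(x)=e^{2\pi\mathrm ix}$ and $\hat k(\xi)=\int k(u)\mathbf e(-u\xi)\,du$. By Fubini's theorem, $\hat k(\xi)=\mathbb EZ^z/z$ with $z=1/2+2\pi\mathrm i\xi$. Hence $a=|\hat k|$ and
$$\alpha_j\le\min(2,1/j).\tag{3}$$
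To pass from real frequencies to integer ones, we use
$$\mathbf e(s\xi)=\mathbf e(js)\sum_{r\ge0}\frac{(2\pi\mathrm is)^r}{r!}(\xi-j)^r,\qquad j\le\xi<j+1.\tag{4}$$
With a set $\Lambda\subset\Lambda(\delta)$ we associate the weight
$$w=\sum_{j\in\Lambda}\alpha_j^{-2}a^2\,1_{[j,j+1)}.\tag{5}$$
It has integral $1$ on each of these intervals, and $\delta^2w\le a^2$.

## 3 Proof of the Main Results

We begin with the lower bounds.

*Proof of Theorem 1.3.* Let $n=|\Lambda|$, so that $n\ge e^L$. Define
$$K(s)=\frac1n\int_0^\infty w(\xi)\cos(2\pi s\xi)\,d\xi .$$
Then $K(0)=1$ and $|K|\le1$. By (4),
$$nK(s)=\operatorname{Re}\sum_{r\ge0}\frac{(2\pi\mathrm is)^r}{r!}\sum_{j\in\Lambda}c_{j,r}\mathbf e(js),\qquad 0\le c_{j,r}\le1.$$
Over a period, the second and fourth absolute moments of each inner sum are at most $n$ and $\mathcal E(\Lambda)$. Minkowski's inequality gives
$$\int_{-1}^1K^2\le\frac{2e^{4\pi}}n,\qquad\int_{-1}^1K^4\le\frac{2e^{8\pi}e^{-L}}n .$$
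Since $\cosh(LK)-1\le L^2K^2/2+e^LK^4$, for $L\ge1$ we obtain
$$\int_{-1}^1(\cosh(LK)-1)\le C_0L^2/n,\qquad C_0=4e^{8\pi}.\tag{6}$$

Define a real function $G\in L^2(\mathbb R)$ by $\hat G(\xi)=\hat k(\xi)/(2n\alpha_j^2)$ when $|\xi|\in[j,j+1)$ with $j\in\Lambda$, and $\hat G=0$ elsewhere. By Plancherel's identity,
$$\langle G,k(\cdot-s)\rangle=K(s),\qquad\|G\|_2^2\le\frac1{2n\delta^2}.$$

Let $\nu=\lfloor n/(8C_0L)\rfloor$. If $L_0$ is large, then $\nu\ge n/(16C_0L)$. Take uniform points $s_1,\dots,s_\nu\in[0,1]$ and uniform signs $\sigma_1,\dots,\sigma_\nu$, all independent, and put
$$g=\sum_{i\le\nu}\sigma_iG(\cdot-s_i),\qquad h(s)=\langle g,k(\cdot-s)\rangle=\sum_{i\le\nu}\sigma_iK(s-s_i).$$
For fixed $s\in[0,1]$, (6) gives $\mathbb Ee^{\pm Lh(s)}\le\exp(\nu C_0L^2/n)\le e^{L/8}$. Therefore
$$\mathbb P(|h(s)|>1/4)\le2e^{-L/8}.$$
The same bound holds when the $i$th term is omitted. Applying it at the independent point $s_i$, we find $\mathbb P(|h(s_i)|<3/4)\le2e^{-L/8}$. Also $\mathbb E\|g\|_2^2=\nu\|G\|_2^2$.

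By Markov's inequality, each of the following events has probability at least $3/4$ when $L_0$ is large:

1. $\|g\|_2\le\rho:=\delta^{-1}\sqrt{2\nu/n}$;
2. the set $\{s\in[0,1]:|h(s)|>1/4\}$ has measure at most $8e^{-L/8}$;
3. $|h(s_i)|\ge3/4$ for at least $\nu/2$ indices $i$.

Call the sample good if all three hold. This has probability at least $1/4$.

By (2), $h(s)=e^{s/2}\langle f_{e^{-s}},S^*g\rangle$, and $e^{s/2}<2$ on $[0,1]$. Hence the functions $h$ of the good samples are covered by $N=\exp H_\infty(1/(16\rho))$ balls of radius $1/8$ in $C[0,1]$.

Consider one such ball, with center $y$, that contains the function of some good sample. By property 2, the set $\{|y|>1/2\}$ has measure at most $8e^{-L/8}$. By property 3, every good sample whose function is in this ball has at least $\nu/2$ of its points in that fixed set. A union bound gives
$$\tfrac14\le N\,2^\nu(8e^{-L/8})^{\nu/2}.$$
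For large $L_0$, this implies $\log N\ge cn$. Since $1/(16\rho)\ge c\delta\sqrt L$, Lemma 2.1 finishes the proof. $\square$

Bounded mixing densities give the same bound without the factor $\sqrt L$.

**Proposition 3.1.** With absolute constants, $\log N(c\delta,\widetilde{\mathcal B})\ge c|\Lambda(\delta)|-C$.

*Proof.* Let $A$ be a large absolute integer. Choose $\Lambda\subset\Lambda(\delta)\cap[A,\infty)$ within one residue class modulo $A$, with $n=|\Lambda|\ge|\Lambda(\delta)|/A-1$. We may assume $n\ge1$.

For $g\in L^2[0,1]$, put $|g|_w^2=\int w|\hat g|^2$. By (5), and by (4) with Parseval's identity,
$$\delta|g|_w\le\|k*g\|_2,\qquad|g|_w\le e^{2\pi}\|g\|_2.\tag{7}$$
By (2), $k*g=S\int_{1/e}^1f_t\,t^{-3/2}g(-\log t)\,dt$. Thus $k*g\in e^{3/2}\|g\|_\infty S\widetilde{\mathcal B}$ for bounded $g$.

Fix a smooth probability density $\chi$ supported in $[0,1/6]$. Then $|\hat\chi|\ge1/2$ on $[0,1]$, and $|\hat\chi(\xi)|\le C\xi^{-2}$. For $\sigma\in\{-1,1\}^\Lambda$, let
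$$g_\sigma(s)=n^{-1/2}\chi(s)\sum_{j\in\Lambda}\sigma_j\cos2\pi js .$$
If $\sigma_j\ne\sigma'_j$, then on $[j,j+1)$
$$|\hat g_\sigma-\hat g_{\sigma'}|\ge n^{-1/2}(1/2-CA^{-2})\ge n^{-1/2}/4.$$
So $|g_\sigma-g_{\sigma'}|_w\ge1/8$ whenever $\sigma$ and $\sigma'$ differ in at least $n/4$ places.

Let $\tilde g_\sigma$ be $g_\sigma$ truncated at the levels $\pm\tau$. For uniform $\sigma$,
$$\mathbb E\|g_\sigma-\tilde g_\sigma\|_2^2\le\tau^{-2}\mathbb E\|g_\sigma\|_4^4\le3\tau^{-2}\|\chi\|_4^4.$$
By (7), for a large absolute $\tau$, at least half of all $\sigma$ satisfy $|g_\sigma-\tilde g_\sigma|_w\le1/32$. A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. We can therefore select at least $e^{n/8}/2$ of these $\sigma$ at mutual distance at least $n/4$. The corresponding functions $k*\tilde g_\sigma$ are $\delta/16$-separated and lie in $e^{3/2}\tau S\widetilde{\mathcal B}$. $\square$

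We turn to the upper bounds.

**Proposition 3.2.** Suppose that $|\Lambda(\delta)|\lesssim\psi_\gamma(\delta)^q$.

(i) $\varphi_p\lesssim\psi_\gamma^\beta$ for $1\le p<\infty$, and $\log N(\varepsilon,\mathcal B(Z))\lesssim\psi_\gamma(\varepsilon)^q$.

(ii) $\varphi_\infty\lesssim\psi_{\gamma+1/2}^\beta$, and $\log N(\varepsilon,\mathcal M(Z))\lesssim\psi_{\gamma+1/2}(\varepsilon)^q$.

(iii) If $\alpha_j=O(j^{-1/q})$, then $\varphi_\infty(\varepsilon)\lesssim\varepsilon^{-\beta}$ and $\log N(\varepsilon,\mathcal M(Z))\lesssim\varepsilon^{-q}$.

*Proof.* By Lemmas 2.1 and 2.2, it suffices to estimate $\varphi_p$. Put $\kappa=1/2$ in case (ii) and $\kappa=0$ otherwise. In case (iii), take $\gamma=0$.

We use the Gaussian correlation inequality of Royen (2014): a centered Gaussian measure of a countable intersection of closed symmetric convex sets is at least the product of their measures.

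First consider
$$V(x)=\sqrt2\sum_{j\ge0}\alpha_j(\zeta_j\cos2\pi jx+\zeta_j'\sin2\pi jx),$$
where the $\zeta_j,\zeta_j'$ are independent standard normal variables. For $\ell\ge0$, let $V_\ell$ consist of the terms with $2^{-\ell}<\alpha_j\le2^{1-\ell}$. Set
$$n_\ell=2^{q\ell}(1+\ell)^{\gamma q},\qquad\rho_\ell=C_12^{-\ell}\sqrt{n_\ell}\,(1+\ell)^\kappa .$$
Then $V_\ell$ involves at most $Cn_\ell$ normal variables and has pointwise variance at most $C4^{-\ell}n_\ell$. Its degree is at most $2^\ell$ by (3), and at most $Cn_\ell$ in case (iii). By Bernstein's inequality, the supremum norm of a trigonometric polynomial of degree at most $d$ is at most twice its maximum modulus on $8d$ equally spaced points.

For large $C_1$, we claim that
$$-\log\mathbb P(\|V_\ell\|_p\le u\rho_\ell)\le Cn_\ell\log(1+u^{-8}),\qquad u>0.\tag{8}$$
In case (iii), apply the correlation inequality to the grid values. In cases (i) and (ii), the usual Gaussian moment and maximal inequalities give $\mathbb E\|V_\ell\|_p^8\le\rho_\ell^8/2$. Markov's inequality then proves (8) for $u\ge1$. For $u<1$, note that dilating a subset of $\mathbb R^d$ by $u$ multiplies its standard Gaussian measure by at least $u^d$.

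Fix an integer $d\ge0$. Let $u_\ell=4^{\ell-d}$ for $\ell\le d$, and $u_\ell=2^{(\ell-d)/4}$ for $\ell>d$. Since $0<q\le1$,
$$\sum_\ell u_\ell\rho_\ell\le C\rho_d,\qquad\sum_\ell n_\ell\log(1+u_\ell^{-8})\le Cn_d .$$
The $V_\ell$ are independent, and $n_d\asymp\psi_{\gamma+\kappa}(\rho_d)^\beta$. Hence
$$-\log\mathbb P(\|V\|_p\le\varepsilon)\le C\psi_{\gamma+\kappa}(\varepsilon)^\beta\tag{9}$$
for small $\varepsilon$. This extends to all $\varepsilon>0$, since $\mathbb E\|V\|_\infty^8<\infty$ and $\beta\le2$.

By (2), the process $U(s)=e^{s/2}X(e^{-s})$ has the law of $\operatorname{Re}\int_0^\infty\mathbf e(s\xi)a(\xi)\,d\mathcal W(\xi)$. Here $\mathcal W=\sqrt2(W_1+\mathrm iW_2)$ for independent Brownian motions $W_1,W_2$. For an integer $l\ge0$ and $x\in[0,1]$, (4) gives
$$U(l+x)=\sum_{r\ge0}\frac{(2\pi x)^r}{r!}V^{l,r}(x),$$
where
$$V^{l,r}(x)=\operatorname{Re}\sum_{j\ge0}\mathbf e(jx)\,\mathrm i^r\!\int_j^{j+1}(\xi-j)^r\mathbf e(l\xi)a(\xi)\,d\mathcal W(\xi).$$
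Each $V^{l,r}$ is a series of the same form as $V$, with coefficients no larger than $\alpha_j$. By Anderson's inequality, it satisfies (9) with the same constant. Moreover,
$$\|X\|_p\le\sum_{l,r}e^{-l/2}\frac{(2\pi)^r}{r!}\|V^{l,r}\|_p .$$
So $\|X\|_p\le\varepsilon$ if $\|V^{l,r}\|_p\le c\varepsilon e^{(l+r)/4}$ for all $l,r$. The correlation inequality yields
$$\varphi_p(\varepsilon)\le C\sum_{l,r}\psi_{\gamma+\kappa}(c\varepsilon e^{(l+r)/4})^\beta\le C\psi_{\gamma+\kappa}(\varepsilon)^\beta .$$
The last step uses $\psi_{\gamma+\kappa}(xy)\le Cy^{-1/2}\psi_{\gamma+\kappa}(x)$ for $y\ge1$. $\square$

It remains to understand the spectrum of the examples. We use the standard construction of a Gibbs measure (Bowen (1975)). We also use an elementary instance of the fact that repeated convolution makes digits nearly uniform; compare Lindenstrauss, Meiri and Peres (1999).

**Lemma 3.3.** Under the assumptions of Theorem 1.2, $q$ is well defined and $q<1/(m+1)$. There is $\eta>0$ such that:

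(a) $|\Lambda(\delta)|\asymp\delta^{-q}$;

(b) only $o(\delta^{-q})$ elements of $\Lambda(\delta)$ are smaller than $\delta^{-q(1+\eta)}$;

(c) the set $\Lambda^*$ of its remaining elements satisfies $\log(|\Lambda^*|^3/\mathcal E(\Lambda^*))\gtrsim|\log\delta|$.

*Proof.* Comparisons in this proof are uniform in the integer indices. For $0\le j<b^d$, put
$$R_d(j)=\prod_{i=1}^d|\Phi(j/b^i)|,\qquad v_d(j)=b^{-d(m+1)}R_d(j).$$
The function $\log|\Phi|$ is Lipschitz, has period $1$, and vanishes at $0$. Consequently,
$$R_{d+l}(j+b^dj')\asymp R_d(j)R_l(j'),\qquad 0\le j<b^d,\quad 0\le j'<b^l.\tag{10}$$

For $z=1/2+2\pi\mathrm i\xi$,
$$\mathbb EZ^z=\prod_{i=1}^m\frac i{i+z}\ \prod_{i\ge1}\mathbb Ee^{-zD/b^i}.$$
If $\xi\in[j,j+1]$, the $i$th factor of the infinite product is $\Phi(j/b^i)(1+O(b^{-i}))$. Fix $i_0$ beyond which the error term has modulus less than $1/2$. The product of the first $i_0$ factors is a non-zero real-analytic function of $\xi$ with period $b^{i_0}$. Its $L^2[j,j+1]$ norms therefore take finitely many values, all positive. It follows that
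$$\alpha_j\asymp v_d(j),\qquad b^{d-1}\le j<b^d.\tag{11}$$

By (10), the sums $\sum_jR_d(j)^s$ are multiplicative in $d$ up to a constant factor. Fekete's lemma, applied in both directions, shows that $\Pi(s)$ exists and that
$$\sum_{j<b^d}R_d(j)^s\asymp b^{d\,\Pi(s)}\quad\text{for each fixed }s\ge0.\tag{12}$$
Since $c^d\le R_d\le1$, the function $\Pi$ is continuous and non-increasing, with $\Pi(0)=1$. Thus $q$ exists and is unique. Summing over one digit at a time gives
$$b^{\Pi(s)}\le\max_x\sum_{y=0}^{b-1}|\Phi((x+y)/b)|^s.\tag{13}$$
As $|\Phi|<1$ off the integers, $\Pi(s)<1$ for $s>0$. Hence $q<1/(m+1)$.

Identify $(d,j)$ with the word of $d$ digits of $j$ in base $b$, starting from the least significant digit. Take the probability measures proportional to $R_d^q$, extend the words by zeros, and let $\mu$ be a weak limit point on infinite words. By (10) and (12), its cylinder probabilities satisfy
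$$\mu_d(j)\asymp v_d(j)^q,\qquad\frac{\mu_{d+l}(j+b^dj')}{\mu_d(j)}\asymp R_l(j')^q\,b^{-l\,\Pi(q)}.\tag{14}$$

*Part (a).* Appending a digit multiplies $v$ by a number in $[c,1/2]$. The words with $v>\delta$ thus form a finite tree, say with $t$ vertices. Their $(b-1)t+1$ children outside the tree define a partition of the infinite words into cylinders of measure $\asymp\delta^q$. Hence $t\asymp\delta^{-q}$. Positive integers correspond to words whose last digit is non-zero, and appending the digit $1$ changes $v$ by a bounded factor. Now (a) follows from (11).

*Part (b).* We have $R_l(0)=1$ and $\Pi(q)<1$. By (14), we can fix $l$ so that, given any initial word, the next $l$ digits all vanish with probability at least $3b^{-l}$.

Let $d$ be a multiple of $l$. Let $A_d$ be the event that at least a fraction $2b^{-l}$ of the first $d/l$ blocks of length $l$ vanish. By comparison with binomial variables, $\mu(A_d)\to1$, while the probability of $A_d$ for independent uniform digits tends to $0$. The Cauchy–Schwarz inequality on $A_d$ and on its complement gives
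$$\sum_{j<b^d}\sqrt{\mu_d(j)\,b^{-d}}\longrightarrow0 .$$
By (12) and (14), this sum is comparable to $b^{d(\Pi(q/2)-(\Pi(q)+1)/2)}$. The exponent must therefore be negative, so the sum is $O(b^{-\eta d})$ for all $d$ and some $\eta\in(0,1/2)$. By (11),
$$\sum_{j<x}\alpha_j^{q/2}\le Cx^{1/2-\eta},\qquad x\ge1.$$
Put $n=\delta^{-q}$. The number of $j<n^{1+\eta}$ with $\alpha_j>\delta$ is then at most $Cn^{1/2+(1+\eta)(1/2-\eta)}=o(n)$.

*Part (c).* By (14), there is $c_1>0$ such that, given the preceding digits, each digit takes every value with probability at least $c_1/b$. Let $J_1,\dots,J_r$ be independent with law $\mu_d$, and reveal their digits one place at a time. The carry into a place is determined by the earlier digits. Given these, the $r$ new digits are independent, and each has a uniform component of weight $c_1$. Their sum modulo $b$ therefore takes any given value with probability at most $b^{-1}+(1-c_1)^r$. For a large fixed $r\ge3$, we obtain
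$$\max_x\mathbb P(J_1+\dots+J_r=x)\le\big(b^{-1}+(1-c_1)^r\big)^d\le b^{-d(1+\eta/2)/(1+\eta)}.\tag{15}$$

Let $\Lambda_d^*=\Lambda^*\cap[b^{d-1},b^d)$. By (3), only $O(\log n)$ of these sets are non-empty, and for these $b^d\ge n^{1+\eta}$. On $\Lambda_d^*$ we have $1\le Cn\mu_d(j)$. Counting the solutions of $j_1+\dots+j_r=j_{r+1}+\dots+j_{2r}$ and using (15), we get
$$\int_0^1\Big|\sum_{j\in\Lambda_d^*}\mathbf e(js)\Big|^{2r}ds\le(Cn)^{2r}n^{-1-\eta/2}.$$
By Minkowski's inequality, $F(s)=\sum_{j\in\Lambda^*}\mathbf e(js)$ satisfies $\int_0^1|F|^{2r}\lesssim n^{2r-1-\eta/3}$. Hölder's inequality now gives
$$\mathcal E(\Lambda^*)=\int_0^1|F|^4\le\Big(\int_0^1|F|^2\Big)^{\frac{r-2}{r-1}}\Big(\int_0^1|F|^{2r}\Big)^{\frac1{r-1}}\lesssim n^{3-\eta/(3r-3)}.$$
Since $|\Lambda^*|\asymp n$, this proves (c). $\square$

*Proof of Theorem 1.2.* Lemma 3.3(a) and Proposition 3.2 give all the upper bounds. By Proposition 3.1 and Lemma 2.1, both $\log N(\varepsilon,\mathcal B(Z))$ and $H_1(\varepsilon)$ are $\gtrsim\varepsilon^{-q}$, and $H_p\ge H_1$. Theorem 1.3, applied to $\Lambda^*$, gives
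$$\log N\big(c\delta|\log\delta|^{1/2},\mathcal M(Z)\big)\gtrsim\delta^{-q}.$$
So $\log N(\varepsilon,\mathcal M(Z))$ and $H_\infty(\varepsilon)$ are $\gtrsim\psi_{1/2}(\varepsilon)^q$. Lemma 2.2 supplies the lower bounds for $\varphi_p$ and $\varphi_\infty$. $\square$

*Proof of Theorem 1.1.* For $Z_m$ we have $\alpha_j\asymp(1+j)^{-m-1}$. Lemma 2.1 and Propositions 3.1 and 3.2(iii) give (1) with $q=1/(m+1)$ and $\theta=0$, in agreement with Gao's theorem.

Suppose that an $m$-monotone $Z$ satisfies (1). The inclusions $\mathcal B(Z)\subset\mathcal M(Z)\subset\mathcal M(Z_m)$ show that $\theta\ge0$ and $q\le1/(m+1)$, and that $\theta=0$ if $q=1/(m+1)$. By Lemma 2.1 and Proposition 3.1, $|\Lambda(\delta)|\lesssim\delta^{-q}$. Proposition 3.2(ii) then gives $\theta\le q/2$.

Conversely, fix $q<1/(m+1)$ and $0\le\theta\le q/2$. In Theorem 1.2 take $b=2$, and let $D$ be Poisson with mean $\lambda$. Then $|\Phi(x)|=\exp(-\lambda(1-\cos2\pi x))$, so the corresponding function $\Pi_\lambda$ satisfies $\Pi_\lambda(s)=\Pi_1(\lambda s)$. By (13), $\Pi_1(s)\le\log_2(1+e^{-s})$. Since $\Pi_1$ is continuous and $\Pi_1(0)=1$, we can choose $\lambda>0$ with $\Pi_\lambda(q)=(m+1)q$. Let $Z$, $\alpha_j$ and $\Lambda^*$ refer to this kernel.

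Put $\gamma=1/2-\theta/q\ge0$. Let $Y_1$ be a gamma variable of shape $1/q-m-1$. Let $Y_2$ be a gamma variable whose shape is itself a gamma variable of shape $\gamma$, with $Y_2=0$ if $\gamma=0$. Then $\mathbb Ee^{-zY_2}=(1+\log(1+z))^{-\gamma}$. Using independent factors, define
$$Z^{(1)}=Z_me^{-Y_1},\qquad Z^{(2)}=Ze^{-Y_2}.$$
Their coefficients satisfy
$$\alpha_j^{(1)}\asymp(1+j)^{-1/q},\qquad\alpha_j^{(2)}\asymp\alpha_j\log^{-\gamma}(e+j),\qquad\alpha_j^{(2)}\le\alpha_j .$$
Let the law of $Z^{(3)}$ be the average of these two laws. It is $m$-monotone, and we claim that it satisfies (1).

If $j>\delta^{-q/2}$ and $\alpha_j^{(2)}>\delta$, then $\alpha_j>c\delta|\log\delta|^\gamma$. So at most $C\psi_{-\gamma}(\delta)^q$ indices have $\alpha_j^{(2)}>\delta$. We also have
$$\mathcal M(Z^{(3)})\subset\tfrac12\mathcal M(Z^{(1)})+\tfrac12\mathcal M(Z^{(2)}),$$
and likewise for $\mathcal B$. Both upper bounds in (1) follow from Proposition 3.2, using (iii) for $Z^{(1)}$, and (i) and (ii) for $Z^{(2)}$.

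For the lower bounds, note that $2\alpha_j^{(3)}\ge|\alpha_j^{(1)}-\alpha_j^{(2)}|$. There are $\asymp\delta^{-q}$ indices with $\alpha_j^{(1)}>4\delta$, all of size $O(\delta^{-q})$. By Lemma 3.3(b), only $o(\delta^{-q})$ of them have $\alpha_j^{(2)}>\delta$. Proposition 3.1 and Lemma 2.1 therefore give $\log N(\varepsilon,\mathcal B(Z^{(3)}))\gtrsim\varepsilon^{-q}$.

Finally, on $\Lambda^*$ we have $\alpha_j^{(1)}\le C\delta^{1+\eta}$, while $\alpha_j^{(2)}\ge c\delta|\log\delta|^{-\gamma}$ by (3). Thus $\alpha_j^{(3)}\gtrsim\delta|\log\delta|^{-\gamma}$ on $\Lambda^*$. Theorem 1.3 and Lemma 3.3(c) give
$$\log N\big(c\delta|\log\delta|^{\theta/q},\mathcal M(Z^{(3)})\big)\gtrsim\delta^{-q},$$
which is the remaining lower bound. $\square$

## 4 Some Remarks

Theorem 1.3 gives a necessary condition for the gap to be absent. Suppose that $|\Lambda(\delta)|\asymp\delta^{-q}$ and $\log N(\varepsilon,\mathcal M(Z))\lesssim\varepsilon^{-q}$. Applying the theorem to $\Lambda(\delta)$ shows that $L$ stays bounded, that is,
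$$\mathcal E(\Lambda(\delta))\asymp|\Lambda(\delta)|^3 .$$
The large spectrum must therefore have additive energy of the greatest possible order. For $Z_m$ it is an interval. We do not claim that this condition is sufficient.

The assumption that $\Phi$ has no zero cannot simply be dropped from Theorem 1.2. If $b=2$ and $D$ is a fair coin, then $\sum2^{-i}D_i$ is uniform on $[0,1]$ and $\alpha_j\asymp(1+j)^{-m-2}$. By Propositions 3.1 and 3.2(iii), both entropies then have order $\varepsilon^{-1/(m+2)}$. An arbitrarily small bias of the coin produces the full logarithmic factor. With $b=3$, the theorem covers the biased Cantor measures, but not the symmetric one.
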